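\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\it Proof}. }{\hfill$\diamond$\medskip}

\newcommand{\M}{{\bf M}}
\newcommand{\m}{{\bf m}}

\begin{document}

\title{Mutual Information as Randomness Deficiency:\\ How Far Conservation Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Antunes, Matos, Souto and Vit\'anyi express the mutual information of two
infinite sequences as the supremum over $n$ of
$J(\alpha_n:\beta_n)=\log\bigl(\M(\alpha_n,\beta_n)/(\M(\alpha_n)\M(\beta_n))\bigr)$,
where $\M$ is the continuous a priori probability. We show that this measure
obeys neither of Levin's conservation laws. In fact, a single sequence has
infinite information about every noncomputable sequence.

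We then determine the size of the failure. For computable nondecreasing $g$,
the bound $J(\alpha_n:\beta_n)\le g(n)+O(1)$ holds for every $\alpha$ and almost
every $\beta$ if and only if $\sum_n4^{-g(n)}$ converges. The same test governs
the a priori complexity saved by a random oracle. Turing reductions between
infinite sequences can turn finite information into $(\frac12+o(1))\log n$ bits
for infinitely many $n$, and no more. For monotone processing of finite strings
the optimal coefficient is $\frac23$.
\end{abstract}

\section{Introduction}

Someone who knows nothing about an object should not be able to learn about it
by computing, or by tossing coins. These two requirements are Levin's laws of
conservation of information. For finite strings they are met by the randomness
deficiency of a pair with respect to the product of two universal discrete
distributions. The pair is dependent to the extent that it is easier to generate
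in one experiment than in two separate ones.

For infinite sequences it is tempting to make the same comparison on each pair
of prefixes. In their study of depth as randomness deficiency, Antunes
{\it et al.}~\cite[Definitions 5.1 and 5.2]{amsv} start from the resulting
quantity, which up to rounding is
\[
J(\alpha:\beta)=\sup_n J(\alpha_n:\beta_n),\qquad
J(x:y)=\log\frac{\M(x,y)}{\M(x)\M(y)}.
\]
Here $\alpha_n$ is the prefix of length $n$ and $\M$ is the universal lower
semicomputable continuous semimeasure. They identify this quantity with Levin's
mutual information, regard finite values as independence, and ask for a
classification of the infinite values. Such a classification has to begin by
deciding which rates of growth indicate dependence at all. The answer turns on
the fact that $\M$ can only be approximated from below: probability that has been
sent down one branch cannot be called back.

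{\bf Results:} In Section 3 we construct a left-c.e.\ sequence $\alpha$ such
that $J(\alpha:\beta)=\infty$ for every noncomputable $\beta$. Coin tossing
therefore produces infinite information about $\alpha$ with probability one. Yet
the interleaving of $\alpha$ with Chaitin's $\Omega$ has finite information about
almost every $\beta$. So deleting every other bit, the operation in
\cite[Example 5.3]{amsv}, also creates infinite information.

In Section 4 we prove matching upper bounds. For any fixed $\alpha$, the output
$\beta$ of a probabilistic algorithm almost surely satisfies
\[
J(\alpha_n:\beta_n)\le\tfrac12K(n)+O(1).
\]
A union bound over the lengths would give $K(n)$. For fair coin tosses, a
computable nondecreasing $g$ can replace $\frac12K(n)$ for all $\alpha$ exactly
when $\sum_n4^{-g(n)}<\infty$. The same test holds for
$\log(\M^\beta(\alpha_n)/\M(\alpha_n))$, the a priori complexity saved by a
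random oracle; this statement does not involve any definition of mutual
information. For infinite sequences computed separately from a pair with finite
$J$, the bound $\frac12\log n+a\log\log n+O(1)$ is always valid exactly when
$a>\frac12$.

In Section 5 we consider finite strings, where the computation need not continue
past the prefix in question. There the optimal error under computable monotone
maps is $\frac23\log n$, up to $O(\log\log n)$.

{\bf Previous work:} Levin \cite{lev74,lev84} gave definitions of mutual
information for infinite sequences that satisfy both conservation laws. Proofs
for the first definition are in Vereshchagin \cite{ver}. The second is a
deficiency with respect to $\M\otimes\M$, but that deficiency is defined by
tests. Levin \cite[Proposition 5]{lev84} shows that its finiteness is
characterized by the ratio $\sup_n\M(\alpha_n)/\mu(\alpha_n)$ when $\mu$ is a
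computable measure. Our example shows that this characterization fails for
$\M\otimes\M$; it does not conflict with Levin's theorems. In \cite{amsv} the
quantity $J$ is also identified with
$\sup_n(K(\alpha_n)+K(\beta_n)-K(\alpha_n,\beta_n))$. That supremum is always
infinite, as observed in \cite{ver}, and we do not use it. Data processing
inequalities on the linear scale are due to Case and Lutz \cite{cl} and Case
\cite{case}.

The closest technique is that of Andreev and Kumok \cite{ak}, who use nested
games to find an $\alpha$ with $\sum_n\m(\alpha_n)/\M(\alpha_n)=\infty$, where
$\m$ is the discrete a priori probability. From them we take the idea of running
subgames one after another, so that $\M$ commits weight to branches that are then
abandoned. Recursive games on trees in this area go back to G\'acs \cite{gacs}.
Lempp, Miller, Ng and Turetsky showed that $\m(\alpha_n)/\M(\alpha_n)\to0$ for
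every $\alpha$ (see \cite{ak}). Hence weights placed at fixed strings cannot give
the constant ratio that we need, and our construction moves each weight many
times. Passing from two sequences to the random inputs that generate them, as we
do for reductions, is an idea used by Levin \cite{lev12}.

\section{Preliminaries}

We refer to \cite{LiVi,dh} for the standard facts in this section. Logarithms
are binary. We write $\Lambda$ for the empty string, $\preceq$ for the prefix
order, $\alpha^i$ for the $i$th bit, $\alpha\oplus\beta$ for
$\alpha^1\beta^1\alpha^2\beta^2\ldots$, and $\lambda$ for the uniform measure.
Prefix complexity is $K$, and $\m(n)=2^{-K(n)}$. If $f$ is computable and
$\sum_n2^{-f(n)}<\infty$, then $K(n)\le f(n)+O(1)$.

A {\em semimeasure} on a tree is a nonnegative real function whose value at each
node is at least the sum of its values at the children. Its value at the root is
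its {\em mass}, which bounds its sum over any antichain. We use the binary tree
and the tree of pairs $(x,y)$ with $|x|=|y|$. Each carries a lower semicomputable
semimeasure $\M$, of mass at most $1$, that dominates every lower semicomputable
semimeasure up to a constant factor. In particular,
\begin{equation}\label{basic}
-O(1)\le J(x:y)\le-\log\M(y)+O(1),\qquad J(y:y)=-\log\M(y)+O(1).
\end{equation}

We fix computable, rational, nondecreasing approximations $\m_s$ and $\M_s$,
where each $\M_s$ is a semimeasure and $\M_0=0$. The relativized semimeasure
$\M^\beta$ has such approximations $\M_s^\beta$, computed uniformly from
$\beta_s$.

Turing functionals are represented by total computable maps on strings that are
monotone for $\preceq$. We choose $\M$ on the binary tree so that, for one such
map $U$,
\[
\M(x)=\lambda\{u:x\preceq U(u)\}.
\]

A sequence $\beta$ is computable if and only if $\inf_n\M(\beta_n)>0$. It is
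(Martin-L\"of) {\em random} if and only if $\M(\beta_n)=O(2^{-n})$. A nonnegative
lower semicomputable function with finite integral is finite on random sequences.
A sequence is {\em left-c.e.}\ if it is the limit of a computable,
lexicographically nondecreasing sequence of strings.

Chaitin's $\Omega$ is random, and $\Omega\oplus\beta$ is random for almost every
$\beta$. We also use its Solovay completeness \cite[Chapter 9]{dh}: if a
computable nondecreasing sequence of rationals $\kappa_s$ converges to $\kappa$,
then from $\Omega_m$ one can compute an $s$ with $\kappa-\kappa_s<2^{-m+O(1)}$.

\section{A Sequence Dependent on All Noncomputable Sequences}

The following lemma produces a sequence with infinitely many explanations. Their
total weight is finite, and yet each of them accounts for half of the a priori
probability of some prefix.

\begin{lemma}\label{tokens}
Let $T_0,T_1,\ldots$ be a computable sequence of positive integers, each a power
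of two, with $\sum_j1/T_j<\infty$. There are a left-c.e.\ sequence $\alpha$,
integers $n_j$ with $j\le n_j\le3(T_0+\cdots+T_j)$, and uniformly lower
semicomputable semimeasures $\mu_j$ such that
\[
\sum_j\mu_j(\Lambda)<\infty
\qquad\text{and}\qquad
\mu_j(\alpha_{n_j})\ge\tfrac12\M(\alpha_{n_j})\quad\text{for all }j.
\]
If $\log T_j=o(j)$, then moreover $\alpha_n$ is computable from
$\Omega_{n+O(1)}$, uniformly in $n$.
\end{lemma}

\begin{proof}
Put
\[
\ell_j=1+\log T_j+\log T_{j+1},\qquad
w_0=2,\qquad w_{j+1}=2^{-\ell_j}w_j,\qquad W_j=2T_jw_j.
\]
Then $W_{j+1}=w_j/T_j$.

{\it The procedure.} A call $P_j(z)$ has rank $j$ and root $z$. It owns a new
token of weight $w_j$ and a counter $S$, initially $0$. It works in rounds
$t=0,\ldots,T_j-1$.
\begin{itemize}
\item In round $t$ the token is at $z1^t$. The procedure calls
$P_{j+1}(z1^t0b)$ for $b\in\{0,1\}^{\ell_j}$, one at a time in lexicographic
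order, and adds each returned value to $S$.
\item The round ends as soon as the values returned during it add up to at least
$w_j$. After the last round the procedure returns $S$.
\item If before this, at some stage $s$, we have $\M_s(z)\ge S+w_j$, the
procedure is {\em interrupted}. It cancels its running descendants and returns
$S+w_j$.
\end{itemize}
A value returned at rank $j+1$ is at least $w_{j+1}$, so a round never runs out
of strings $b$.

We start with $P_0(\Lambda)$. At each stage the running calls form a finite
chain. If some of them can be interrupted, we interrupt the one of least rank,
and its ancestors update their counters and rounds, returning if they have
finished. Then, in either case, the deepest running call starts its next subcall.

At any moment only finitely many calls have been started. We can therefore prove
the next two claims by downward induction on the rank.

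{\it Claim 1. If $P_j(z)$ returns $v$, then $w_j\le v\le W_j$ and $\M(z)\ge v$.
Until its last round is finished, $S+w_j\le W_j$.}

A finished round contributes less than $w_j+W_{j+1}\le2w_j$ to $S$, and an
unfinished one less than $w_j$. This gives the upper bounds. The roots of the
subcalls are pairwise incomparable extensions of $z$, so $\M(z)\ge S$. After an
interruption $\M(z)\ge S+w_j$ by definition.

Let the {\em cost} of a call be the total weight of its token and the tokens of
all its descendants so far, including cancelled ones. Put
$c_j=\prod_{i\ge j}(1+1/T_i)$, which is finite.

{\it Claim 2. A call of rank $j$ costs at most $c_jW_j$. If it has returned $v$,
it costs at most $c_jv$.}

A call that has not finished its last round has at most one subcall that has not
returned. So it costs at most
\[
w_j+c_{j+1}S+c_{j+1}w_j/T_j\le c_j(S+w_j).
\]
A call that has finished its last round has $S\ge T_jw_j$, and costs at most
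$w_j+c_{j+1}S\le c_jS$. With Claim 1 this proves both assertions.

{\it The limit.} Since $w_0>\M(\Lambda)$, the call $P_0(\Lambda)$ never returns.
By Claim 2 the total weight $\kappa$ of all tokens is finite. Let $\mu_j(x)$ be
the total weight of the tokens of rank $j$ that ever visit an extension of $x$.
Each token moves along a single branch, so the $\mu_j$ are uniformly lower
semicomputable semimeasures, and $\sum_j\mu_j(\Lambda)=\kappa$.

A call starts only finitely many subcalls. If it runs forever, so does its last
subcall. Hence for each $j$ exactly one call $P_j(z^{(j)})$ runs forever, and the
strings $z^{(j)}$ are prefixes of one sequence $\alpha$. The root of each new call
extends the previous new root or lies to its right, so $\alpha$ is left-c.e.

Let $t_j$ be the final round of $P_j(z^{(j)})$ and put $n_j=|z^{(j)}|+t_j$. Its
token stays at $\alpha_{n_j}=z^{(j)}1^{t_j}$, so $\mu_j(\alpha_{n_j})\ge w_j$.
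Write its final counter as $S'+S''$, where $S'$ comes from the finished rounds and
$S''<w_j$. The call is never interrupted or cancelled, so
$\M(z^{(j)})\le S'+S''+w_j$. The subcall roots of the finished rounds form an
antichain together with $\alpha_{n_j}$. By Claim 1,
\[
\M(\alpha_{n_j})\le\M(z^{(j)})-S'<2w_j\le2\mu_j(\alpha_{n_j}).
\]
Since $|z^{(j+1)}|=n_j+1+\ell_j$, we also have
$j\le n_j\le\sum_{i\le j}(T_i+1+2\log T_i)\le3\sum_{i\le j}T_i$.

Finally, suppose that $\log T_j=o(j)$. If $|z^{(j)}|\le n<|z^{(j+1)}|$, then
\[
-\log w_{j+1}\le\sum_{i\le j}\ell_i\le|z^{(j)}|-j+\ell_j\le n+O(1).
\]
By Solovay completeness, applied to $\kappa$, we can compute from
$\Omega_{n+O(1)}$ a stage after which the new tokens weigh less than $w_{j+1}$ in
total. At that stage $P_{j+1}(z^{(j+1)})$ has already started. So the root of the
deepest running call begins with $\alpha_n$.
\end{proof}

\begin{theorem}\label{lower}
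Let $g:\mathbb N\to\mathbb N$ be computable and nondecreasing, with
$\sum_n4^{-g(n)}=\infty$. There is a left-c.e.\ sequence $\alpha$ with the
following properties.

(i) For every $\beta$, $J(\alpha:\beta)=J(\beta:\beta)+O(1)$. In particular,
$J(\alpha:\beta)=\infty$ for every noncomputable $\beta$.

(ii) For every random $\beta$,
\[
\limsup_n\bigl(J(\alpha_n:\beta_n)-g(n)\bigr)=\infty,\qquad
\limsup_n\Bigl(\log\frac{\M^\beta(\alpha_n)}{\M(\alpha_n)}-g(n)\Bigr)=\infty.
\]

(iii) If $\Omega\oplus\beta$ is random, then $J(\alpha\oplus\Omega:\beta)<\infty$.
\end{theorem}

\begin{proof}
Split $\mathbb N$ effectively into consecutive finite intervals such that
$\sum4^{-g(n)}\ge4^i$ on the $i$th one, and put $g'=g+i$ there. Then $g'$ is
computable and nondecreasing, $g'-g\to\infty$, and $\sum_n4^{-g'(n)}=\infty$. Let
\[
b_k=\min\{1,\,2^{k-g'(4^{k+1})}\},\qquad
a_k=\frac{b_k}{1+b_0^2+\cdots+b_k^2}.
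\]
Cauchy condensation gives $\sum b_k^2=\infty$. By the Abel--Dini theorem,
$\sum a_k^2<\infty$ and $\sum a_kb_k=\infty$.

Let $L_k\le2^k$ be the least power of two that is at least
$\max\{a_k2^k,2^{k/2}\}$. Form the sequence $(T_j)$ from groups $k=0,1,\ldots$,
where group $k$ has $L_k$ terms equal to $4^k/L_k$. Then
\[
\sum_j1/T_j=\sum_kL_k^2/4^k\le4\sum_k(a_k^2+2^{-k})<\infty,
\]
and $L_k\ge2^{k/2}$ gives $\log T_j=O(\log j)$. Take $\alpha$, $n_j$ and $\mu_j$
from Lemma~\ref{tokens}.

If $Q_j$ are uniformly lower semicomputable semimeasures of mass at most $1$,
then $\sum_j\mu_j(x)Q_j(y)$ is a lower semicomputable semimeasure on pairs. It is
dominated by $\M(x,y)$, and so for all $j$ and $\beta$
\begin{equation}\label{free}
J(\alpha_{n_j}:\beta_{n_j})\ge\log\frac{Q_j(\beta_{n_j})}{\M(\beta_{n_j})}-O(1).
\end{equation}

(i) Enumerate all pairs $(y,l)$ of a string and a natural number so that the
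$j$th pair has $|y|\le j$. For this pair and a stage $s$, consider the semimeasure
equal to $2^l\M_s(y')$ at each $y'\succeq y$, to $2^l\M_s(y)$ at the prefixes of
$y$, and to $0$ elsewhere. Let $Q_j$ be its supremum over the stages with
$\M_s(y)\le2^{-l}$.

Given $\beta$ and $k$, let $j$ be the index of $y=\beta_k$ and
$l=\lfloor-\log\M(\beta_k)\rfloor$. Then $Q_j(\beta_{n_j})=2^l\M(\beta_{n_j})$. By
(\ref{free}), $J(\alpha:\beta)\ge-\log\M(\beta_k)-O(1)$. Now take the supremum
over $k$ and use (\ref{basic}).

(ii) For $j$ in group $k$ put $e_j=g'(4^{k+1})$. Since
$n_j\le3\sum_{i\le k}4^i<4^{k+1}$, we have $e_j\ge g'(n_j)$. Also
\[
\sum_j2^{-e_j}=\sum_kL_k2^{-g'(4^{k+1})}\ge\sum_ka_kb_k=\infty.
\]
Keep only the indices with $e_j\le j$; the series still diverges. Lay intervals
of lengths $2^{-e_j}$ end to end around a circle of length $1$, starting at $0$.
The lengths are nonincreasing powers of two, so interval $j$ is dyadic and
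corresponds to a string $y^{(j)}$ of length $e_j$. Each full turn partitions
$\{0,1\}^\infty$ into cylinders. Thus every $\beta$ extends $y^{(j)}$ for
infinitely many $j$.

Let $Q_j$ be the uniform probability measure on the extensions of $y^{(j)}$, and
$Q_j=0$ for discarded indices. If $\beta$ is random and extends $y^{(j)}$, then
$Q_j(\beta_{n_j})=2^{e_j-n_j}$, and (\ref{free}) gives
$J(\alpha_{n_j}:\beta_{n_j})\ge g'(n_j)-O(1)$. This proves the first assertion.

For the second, consider $\sum_{j:\,y^{(j)}\preceq\beta}2^{e_j}\mu_j$. Its mass
is a lower semicomputable function of $\beta$ with finite integral, so it is
finite for random $\beta$. For such $\beta$ the sum is dominated by $\M^\beta$.
Hence $\log(\M^\beta(\alpha_{n_j})/\M(\alpha_{n_j}))\ge e_j-O(1)$ whenever
$y^{(j)}\preceq\beta$.

(iii) Let $\gamma=\alpha\oplus\Omega$. One Turing functional computes
$\gamma_{2n}$ from $\Omega_{n+O(1)}$ for all $n$, so
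$\M(\gamma_{2n})\ge2^{-n-O(1)}$. Next, assign to each string
$u^1y^1y^2\ldots u^ny^{2n-1}y^{2n}$ the value $\sum_{|x|=n}\M(x\oplus u,y)$. This
extends to a lower semicomputable semimeasure. The sequence
$\Omega^1\beta^1\beta^2\Omega^2\beta^3\beta^4\ldots$ is a computable permutation
of $\Omega\oplus\beta$, so it is random. Therefore
$\M(\gamma_{2n},\beta_{2n})=O(2^{-3n})$. Since $\M(\beta_{2n})\ge2^{-2n-O(1)}$, we
get $J(\gamma_{2n}:\beta_{2n})=O(1)$. By monotonicity of $\M$, all three estimates
also hold at length $2n+1$, with other constants.
\end{proof}

By (i) and (iii), no notion of mutual information that is conserved under
computable maps is finite on the same pairs as $J$.

\section{Conservation for Infinite Sequences}

Both upper bounds of this section rest on one inequality. For fixed semimeasures,
the usual maximal inequality controls the pairs on which a joint weight greatly
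exceeds a product of weights. We need to control pairs on which this happens at
some time during an approximation.

In the next definition and lemma, $x$ is a binary string, while $y$ may be a node
of any finitely branching tree, with depth $|y|$.

\begin{definition}\rm
A {\em history} consists of semimeasures $A_s(x)$, $B_s(y)$ and $C_s(x,y)$, of
mass at most $1$ and nondecreasing in the time $s$, such that
$\sum_{|y|=|x|}C_s(x,y)\le A_s(x)$. Their limits are denoted by $A,B,C$. For
$r\ge1$, a pair with $|x|=|y|=n$ is {\em $r$-heavy at time $s$} if
\[
\sqrt{\m(n)}\;C_s(x,y)>r^2A_s(x)B_s(y).
\]
\end{definition}

\begin{lemma}\label{max}
Fix a history and finitely many {\em deposits}, the $i$th having an amount
$d_i>0$, a place $x^{(i)}$ and a time $s_i$. Suppose that for all $x$ and $s$
\begin{equation}\label{dep}
\sum\{d_i:s_i\le s,\ x\preceq x^{(i)}\}\le A_s(x).
\end{equation}
For each $i$ let $Y_i$ be an antichain of nodes of depth at most $|x^{(i)}|$.
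Suppose that for each $y\in Y_i$ the pair $(x^{(i)}_{|y|},y)$ is $r$-heavy at some
time $s(i,y)\ge s_i$. Then
\[
\sum_i\sum_{y\in Y_i}d_iB_{s_i}(y)\le3/r.
\]
\end{lemma}

\begin{proof}
For the term $(i,y)$ write $n=|y|$, $x=x^{(i)}_n$ and $s=s(i,y)$. We cover the
terms by three classes.

{\it Class 1:} $B_{s_i}(y)\le B(y)/r$. Each $Y_i$ is an antichain and
$\sum_id_i\le1$, so these terms contribute at most $1/r$.

{\it Class 2:} $A_s(x)\le\sqrt{\m(n)}A(x)$. Fix $x$. For each $y$ that occurs
with $x$ in this class, let $\tau(y)$ be the latest of the corresponding times
$s(i,y)$, and let $\tau=\max_y\tau(y)$. By (\ref{dep}) and heaviness, the terms
with this $x$ contribute at most
\[
\sum_yA_{\tau(y)}(x)B_{\tau(y)}(y)
\le\frac{\sqrt{\m(n)}}{r^2}\sum_yC_\tau(x,y)
\le\frac{\sqrt{\m(n)}}{r^2}A_\tau(x)
\le\frac{\m(n)}{r^2}A(x).
\]
The sum over all $x$ is at most $\sum_n\m(n)/r^2\le1/r$.

{\it Class 3:} all other terms. For these, heaviness gives $C(x,y)>rA(x)B(y)$.
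Let $H$ be the antichain of minimal pairs satisfying this inequality. The terms
whose pair extends a given $(x',y')\in H$ contribute at most $A(x')B(y')$, by
(\ref{dep}) and because each $Y_i$ is an antichain. The total is at most
$\sum_HC(x',y')/r\le1/r$.
\end{proof}

\subsection{Random Processing}

\begin{theorem}\label{random}
There is a constant $c$ such that the following hold for every sequence $\alpha$
and every integer $k\ge1$.

(i) The minimal strings $y$ with $J(\alpha_{|y|}:y)>\frac12K(|y|)+3k+c$ satisfy
$\sum_y\M(y)\le2^{-k}$.

(ii) The set of $\beta$ such that
$\log(\M^\beta(\alpha_n)/\M(\alpha_n))>\frac12K(n)+3k+c$ for some $n$ has uniform
measure at most $2^{-k}$.
\end{theorem}

\begin{proof}
(i) Fix $k$ and put $r=12\cdot2^k$. We make deposits on strings in stages. At any
moment of stage $s$, let $\rho(x)$ be the amount deposited so far on extensions of
$x$, and let
\[
\nu(x)=2^{-|x|}+\sum_{|y|=|x|}\M_s(x,y)+\rho(x).
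\]
Call a string $z$ of length $s$ {\em exposed} if there is an antichain $Y$ of
strings of length at most $s$ such that $\sum_{y\in Y}\M_s(y)>2^{-k}$ and
\[
\sqrt{\m_s(n)}\;\M_s(z_n,y)>2r^2\nu(z_n)\M_s(y)
\qquad\text{for all }y\in Y,\text{ where }n=|y|.
\]
This is decidable. While there is an exposed string, deposit $2^{-s}$ on the
first one. When there is none, go to the next stage.

We claim that the total deposit never exceeds $1$. Otherwise stop when it first
reaches a value $D>1$, so that $D\le2$. Use the moments just after the deposits as
times, and at each of them take
\[
A(x)=\nu(x)/4,\qquad B(y)=\M_s(y),\qquad C(x,y)=\M_s(x,y)/4.
\]
Kept constant after the last deposit, this is a history. A deposit on $z$ at most
doubles $\nu(z_n)$, since $\nu(z_n)\ge2^{-s}$. So the pairs that exposed $z$ are
$r$-heavy just after the deposit. Lemma~\ref{max}, with the amounts divided by
$4$, gives $2^{-k}D/4\le3/r$. This says $D\le1$, a contradiction.

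Thus every stage ends. The limit $\nu^{(k)}$ of $\nu$ is a semimeasure of mass at
most $3$, lower semicomputable uniformly in $k$. Since $\M$ dominates
$\sum_k2^{-k}\nu^{(k)}$, we can choose $c$, independent of $k$, with
$2r^2\nu^{(k)}\le2^{3k+c}\M$.

If (i) failed for $\alpha$, there would be a finite antichain $Y$ with
$\sum_Y\M(y)>2^{-k}$ and
\[
\sqrt{\m(n)}\;\M(\alpha_n,y)>2r^2\nu^{(k)}(\alpha_n)\M(y)
\qquad(y\in Y,\ n=|y|).
\]
Then $\alpha_s$ would be exposed at the end of every large stage $s$, which is
impossible.

(ii) Repeat the construction with $\int\M_s^\beta(x)\,d\lambda(\beta)$ as the
middle term of $\nu(x)$. Now call $z$ exposed if the set of $\beta$ with
\[
\sqrt{\m_s(n)}\;\M_s^\beta(z_n)>2r^2\nu(z_n)\quad\text{for some }n\le s
\]
has measure greater than $2^{-k}$. Such an $n$ is positive, since
$\nu(\Lambda)\ge1$.

Suppose that the total deposit first exceeds $1$ in stage $N$. Consider the tree
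whose root has one child for each $\sigma\in\{0,1\}^N$ and whose other nodes have
one child each. For a nonroot node $y$ on branch $\sigma$ take $B(y)=2^{-N}$ and
$C(x,y)=2^{-N}\M^\sigma_s(x)/4$. At the root, sum these expressions over $\sigma$.
With $A=\nu/4$ this is a history. For each deposit let $Y_i$ contain one
witnessing node from each branch that has one. Lemma~\ref{max} gives the same
contradiction as before.

Choose $c$ as in (i). If (ii) failed, finitely many lengths $n$ would already
give measure greater than $2^{-k}$. By monotone convergence, $\alpha_s$ would
again be exposed at the end of every large stage.
\end{proof}

The output distribution of a probabilistic algorithm is dominated by $\M$, even
if its output is sometimes finite. So for each $\alpha$, almost surely
$J(\alpha_{|y|}:y)-\frac12K(|y|)$ is bounded above on the prefixes $y$ of the
output.

\begin{corollary}\label{test}
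For computable nondecreasing $g:\mathbb N\to\mathbb N$ the following conditions
are equivalent. The constants may depend on $\alpha$ and $\beta$.
\begin{enumerate}
\item $\sum_n4^{-g(n)}<\infty$.
\item For every $\alpha$ and almost every $\beta$,
$J(\alpha_n:\beta_n)\le g(n)+O(1)$.
\item For every $\alpha$ and almost every $\beta$,
$\log(\M^\beta(\alpha_n)/\M(\alpha_n))\le g(n)+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If the series converges, then $K(n)\le2g(n)+O(1)$ and Theorem~\ref{random}
applies. If it diverges, use Theorem~\ref{lower}(ii).
\end{proof}

\subsection{Algorithmic Processing}

\begin{theorem}\label{turing}
Let $\Phi$ and $\Psi$ be Turing functionals, and let $h:\mathbb N\to\mathbb N$ be
computable, nondecreasing and unbounded. There is a constant $c$ such that,
whenever $\alpha=\Phi(\gamma)$ and $\beta=\Psi(\eta)$ are infinite sequences,
\[
J(\alpha_n:\beta_n)\le\tfrac12K(n)+h(n)+4J(\gamma:\eta)+c\qquad\text{for all }n.
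\]
\end{theorem}

\begin{proof}
Let $F=\Phi\circ U$ and $G=\Psi\circ U$. Consider the history
\begin{equation}\label{hist}
\begin{aligned}
C_s(x,y)&=\tfrac12\M_s(x,y),\\
A_s(x)&=\tfrac12\lambda\{u:x\preceq F(u_s)\}+\textstyle\sum_yC_s(x,y),\\
B_s(y)&=\tfrac12\lambda\{v:y\preceq G(v_s)\}+\textstyle\sum_xC_s(x,y).
\end{aligned}
\end{equation}
It remains a history when the coordinates are exchanged. The limits $A$ and $B$
are lower semicomputable, and hence dominated by $\M$.

For $j\ge1$ let $N_j$ be the least $n$ with $h(n)\ge4j$. Say that $u$
{\em arrives} at the least time $s$ with $|F(u_s)|\ge N_j$, and define the arrival
of $v$ in the same way using $G$. Let $V_j$ consist of the pairs $(u,v)$ such that
both arrive and, for some $n\le N_j$, the pair $(F(u)_n,G(v)_n)$ is $4^j$-heavy at
a time no earlier than either arrival. Heaviness at a given time is an enumerable
property, so the sets $V_j$ are uniformly effectively open.

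We first bound the part of $V_j$ in which $v$ arrives no later than $u$. Let
$p^{(1)},p^{(2)},\ldots$ be the minimal strings $p$ with $|F(p)|\ge N_j$. The
deposits
\[
d_i=2^{-|p^{(i)}|-1},\qquad x^{(i)}=F(p^{(i)})_{N_j},\qquad s_i=|p^{(i)}|
\]
satisfy (\ref{dep}). Let $Y_i$ consist of the minimal strings $y$ of length at
most $N_j$ such that $(x^{(i)}_{|y|},y)$ is $4^j$-heavy at some time $s\ge s_i$.
If $(u,v)$ lies in this part of $V_j$ and $p^{(i)}\preceq u$, then $G(v_{s_i})$
extends a member of $Y_i$. Applying Lemma~\ref{max} to finitely many deposits at a
time, we find that this part has measure at most
\[
\sum_i2d_i\sum_{y\in Y_i}2B_{s_i}(y)\le12\cdot4^{-j}.
\]
The other part is symmetric, so $(\lambda\times\lambda)(V_j)\le24\cdot4^{-j}$.

For $|z|=|z'|$ let $R(z,z')=\{(u,v):z\preceq U(u),\ z'\preceq U(v)\}$. This set
has measure $\M(z)\M(z')$. The function
\begin{equation}\label{mix}
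(z,z')\mapsto\sum_j2^j\,(\lambda\times\lambda)\bigl(V_j\cap R(z,z')\bigr)
\end{equation}
is a lower semicomputable semimeasure on pairs. Hence there is a constant $c_0$
such that $R(z,z')\subseteq V_j$ implies $j\le J(z:z')+c_0$.

Assume $J(\gamma:\eta)<\infty$ and fix $n$. Let $j$ be the least positive integer
greater than both $h(n)/4$ and $J(\gamma:\eta)+c_0$. Then $n<N_j$. Since $\alpha$
and $\beta$ are infinite, there is an $m$ such that $\Phi(\gamma_m)$ and
$\Psi(\eta_m)$ have length at least $N_j$. If $(\alpha_n,\beta_n)$ were
$4^j$-heavy at all large times, we would have $R(\gamma_m,\eta_m)\subseteq V_j$,
contrary to the choice of $j$. Passing to the limit, we obtain
\[
\sqrt{\m(n)}\;C(\alpha_n,\beta_n)\le16^jA(\alpha_n)B(\beta_n).
\]
So $J(\alpha_n:\beta_n)\le\frac12K(n)+4j+O(1)$. Finally,
$4j\le h(n)+4J(\gamma:\eta)+O(1)$, because $J$ is bounded below.
\end{proof}

\begin{corollary}
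Let $a$ be real. The bound
\[
J(\alpha_n:\beta_n)\le\tfrac12\log n+a\log\log n+O(1)
\]
holds for all sequences $\alpha\le_T\gamma$ and $\beta\le_T\eta$ with
$J(\gamma:\eta)<\infty$ if and only if $a>\frac12$. The constant may depend on
the sequences.
\end{corollary}

\begin{proof}
For $a>\frac12$, use $K(n)\le\log n+(1+o(1))\log\log n$ and
Theorem~\ref{turing} with $h(n)=o(\log\log n)$. For $a\le\frac12$, use
Theorem~\ref{lower} with $g(n)=\frac12\log(n\log n)+O(1)$. Take
$\gamma=\alpha\oplus\Omega$ and $\eta=\beta$, where $\Omega\oplus\beta$ is random.
\end{proof}

We do not know whether the arbitrarily slow computable term $h$ can be removed
from Theorem~\ref{turing}.

\section{Conservation for Finite Strings}

To bound the information at length $n$, the proof of Theorem~\ref{turing} waits
until both outputs reach a greater length $N_j$. For finite strings this may never
happen, and the optimal coefficient changes. Let $E$ be the map that replaces each
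bit in an even position by $0$.

\begin{theorem}\label{finite}
(i) Let $\Phi$ and $\Psi$ be computable monotone maps. If $|z|=|z'|$,
$x\preceq\Phi(z)$, $y\preceq\Psi(z')$ and $|x|=|y|=n$, then
\[
J(x:y)\le J(z:z')+\tfrac23K(n)+O\bigl(\log(2+|J(z:z')|)\bigr).
\]

(ii) For infinitely many $n$ there are strings $z,z'$ of length $n$ such that
\[
\max_{m\le n}J(z_m:z'_m)=O(\log\log n),\qquad
J(E(z):E(z'))\ge\tfrac23\log n-O(\log\log n).
\]
\end{theorem}

\begin{proof}
(i) Use the history (\ref{hist}). The rectangle
$\{(u,v):x\preceq F(u_s),\ y\preceq G(v_s)\}$ grows with $s$ and has measure at
most $4A_s(x)B_s(y)$. Let $V_j$ now be the union of these rectangles over all
$s,x,y$ with
\begin{equation}\label{twothirds}
\m(n)^{2/3}C_s(x,y)>2^jA_s(x)B_s(y),\qquad n=|x|=|y|.
\end{equation}
These sets are uniformly effectively open. To bound their measure it suffices to
consider finitely many rectangles.

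First take those with $A_s(x)\le\m(n)^{1/3}A(x)$, keeping only the latest one for
each $(x,y)$. As in Class 2 of Lemma~\ref{max}, those with a given $x$ have total
measure at most $4\cdot2^{-j}\m(n)^{2/3}\m(n)^{1/3}A(x)$. The sum over $x$ is at
most $4\cdot2^{-j}$. The same bound holds for the rectangles with
$B_s(y)\le\m(n)^{1/3}B(y)$. For the remaining ones $C(x,y)>2^jA(x)B(y)$. They lie
in the limit rectangles of the minimal pairs with this property, whose total
measure is again at most $4\cdot2^{-j}$. Thus
$(\lambda\times\lambda)(V_j)\le12\cdot2^{-j}$.

Form (\ref{mix}) with the weights $2^j/j^2$ in place of $2^j$. It shows that
$R(z,z')\subseteq V_j$ implies $j-2\log j\le J(z:z')+O(1)$. For the strings in the
statement, put $j=\lfloor J(x:y)-\frac23K(n)-c\rfloor$ with $c$ a large constant.
If $j<1$, we are done by (\ref{basic}). Otherwise (\ref{twothirds}) holds for all
large $s$, so $R(z,z')\subseteq V_j$, and the bound follows.

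(ii) Fix $k\ge1$, let $L=2^k$, and identify $\mathbb Z_L$ with $\{0,1\}^k$. We
maintain strings $X(i)$ and $Y(j)$ for $i,j\in\mathbb Z_L$, initially $i$ and $j$.
There are {\em left} tokens $(i,a)$, {\em right} tokens $(j,b)$ and {\em joint}
tokens $(i,j)$, with all indices in $\mathbb Z_L$. Each has weight $L^{-2}$ and is
initially alive. A quadruple $(i,a,j,b)$ uses one token of each kind.

Run one phase for each $(d,a,b)\in\mathbb Z_L^3$, in order. In this phase a
quadruple $(i,a,j,b)$ with $j=i+d$ is {\em active} if its three tokens are alive.
For each active quadruple put
\[
z=X(i)0\oplus a0\cdots0,\qquad z'=Y(j)0\oplus b0\cdots0,
\]
where $a$ and $b$ are padded to the length of $X(i)0$. Move its left token to $z$,
its right token to $z'$, and its joint token to $(E(z),E(z'))$. Then wait until,
for each active quadruple, the approximations of $\M$ reveal one of the following
events:
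\begin{itemize}
\item[(A)] $\M(z_m,z'_m)>2\cdot4^{-m}$ for some $m\le2k$;
\item[(B)] $\M(E(z))>24L^{-2}$ or $\M(E(z'))>24L^{-2}$.
\end{itemize}
For each active quadruple for which (B) was seen, kill its three tokens and append
$1$ to $X(i)$ and $Y(j)$. Append $0$ to all the other strings $X(\cdot)$ and
$Y(\cdot)$, and end the phase.

We claim that some phase never ends. Event (A) depends only on
$(z_{2k},z'_{2k})=(i\oplus a,j\oplus b)$, and these pairs are in bijection with
the quadruples. Summing over the minimal pairs that satisfy the inequality in (A)
shows that (A) holds for at most $L^4/2$ quadruples.

The strings $E(z)$ at which tokens are killed are pairwise incomparable, and so
are the strings $E(z')$. Hence there are at most $2L^2/24$ killings. Each affects
at most $3L^2$ quadruples, so at most $L^4/4$ quadruples ever lose a token. Some
quadruple therefore neither satisfies (A) nor loses a token. Its phase cannot be
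completed, which proves the claim.

In the unending phase, take $z,z'$ from an active quadruple that satisfies neither
(A) nor (B). Their length is $n\le2(k+L^3)$.

A token moves only to extensions of its previous position. So, as in
Lemma~\ref{tokens}, each kind of token defines a semimeasure of mass at most $1$,
lower semicomputable uniformly in $k$. Mixing over $k$ with weights $k^{-2}$ gives
a constant $c>0$ with
\[
\M(z),\ \M(z'),\ \M(E(z),E(z'))\ \ge\ c\,k^{-2}L^{-2}.
\]
Since (A) fails, $J(z_m:z'_m)=O(1)$ for $m\le2k$. For $2k<m\le n$ we have
$\M(z_m,z'_m)\le2L^{-4}$, so $J(z_m:z'_m)\le4\log k+O(1)$. Since (B) fails,
\[
J(E(z):E(z'))\ge2k-2\log k-O(1).
\]
By (i), these bounds force $K(n)\ge3k-O(\log k)$, and hence $\log n\ge k$ for
large $k$. Also $\log n\le3k+O(1)$. The two assertions of (ii) follow.
\end{proof}

\begin{thebibliography}{AMSV09}

\bibitem[AK14]{ak}
M. Andreev and A. Kumok,
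{\it ``The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can
be infinite''}, arXiv:1401.1467, 2014.

\bibitem[AMSV09]{amsv}
L. Antunes, A. Matos, A. Souto and P. Vit\'anyi,
{\it ``Depth as randomness deficiency''},
{\em Theory Comput. Syst.} 45, 724--739, 2009. Numbering follows arXiv:0809.2546.

\bibitem[Cas16]{case}
A. Case,
{\it ``Bounded Turing reductions and data processing inequalities for
sequences''}, arXiv:1608.04764, 2016.

\bibitem[CL14]{cl}
A. Case and J. Lutz,
{\it ``Mutual dimension''}, arXiv:1410.4135, 2014.

\bibitem[DH10]{dh}
R. Downey and D. Hirschfeldt,
{\it ``Algorithmic randomness and complexity''}, Springer, 2010.

\bibitem[G\'ac83]{gacs}
P. G\'acs,
{\it ``On the relation between descriptional complexity and algorithmic
probability''}, {\em Theoret. Comput. Sci.} 22, 71--93, 1983.

\bibitem[Lev74]{lev74}
L. Levin,
{\it ``Laws of information conservation (nongrowth) and aspects of the foundation
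of probability theory''}, {\em Probl. Inform. Transm.} 10, 206--210, 1974.

\bibitem[Lev84]{lev84}
L. Levin,
{\it ``Randomness conservation inequalities; information and independence in
mathematical theories''}, {\em Information and Control} 61, 15--37, 1984. Also
arXiv:2607.23830.

\bibitem[Lev12]{lev12}
L. Levin,
{\it ``Enumerable distributions, randomness, dependence''}, arXiv:1208.2955,
2012, revised 2021.

\bibitem[LV97]{LiVi}
M. Li and P. Vit\'anyi,
{\it ``An introduction to Kolmogorov complexity and its applications''},
Springer, 2nd edition, 1997.

\bibitem[Ver19]{ver}
N. Vereshchagin,
{\it ``Proofs of conservation inequalities for Levin's notion of mutual
information of 1974''}, arXiv:1911.05447, 2019.

\end{thebibliography}

\end{document}
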